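# Online Additive Regression in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models are cheap to update online, since a gradient step touches one bin per active feature. Gradient steps only guarantee regret of order $\sqrt T$, however, while the minimax regret is logarithmic for categorical effects and of order $T^{1/3}$ for shape functions of bounded variation. We show that the fast rates are attainable at almost the cost of a gradient step, on every design. For pairwise comparisons among $p$ players, or regression on two categorical factors with $p$ levels, we obtain expected regret $\tilde O(p)$ in polylogarithmic amortized time per round. Second-order methods spend $p^2$ per round. When the effects have total variation $V$, as with drifting skills, we obtain the minimax rate $p+T^{1/3}V^{2/3}$ up to a subpolynomial factor, in subpolynomial time per round. For any fixed number of features with shape functions of bounded variation, we obtain regret $\tilde O(T^{1/3})$ in total time $\tilde O(T)$.

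## 1 Introduction

Additive models (Hastie and Tibshirani, 1986) predict by summing one effect per feature. They are easy to inspect and easy to update as data arrive. Perhaps the best-known online example is the Elo rating system (Elo, 1978), which predicts a game from the difference of two player effects and then adjusts only those two numbers.

This economy has a statistical price. Elo is online gradient descent (Tang et al., 2025), whose regret guarantee grows like $\sqrt T$ (Zinkevich, 2003). Logarithmic regret is available from the Vovk–Azoury–Warmuth forecaster (Vovk, 2001; Azoury and Warmuth, 2001) and from Online Newton Step (Hazan et al., 2007). Both maintain a dense matrix, and recent implementations still take quadratic time per round (Wang et al., 2025; arXiv:2612.36679).

The gap is wider when the effects vary across ordered bins or over time. For a single monotone feature, Kotłowski et al. (2016) reach regret $\tilde O(T^{1/3})$ with a dynamic program of total cost $O(T^{7/3})$. For $p$ drifting coefficients, Baby and Wang (2021) reach the same exponent with an extra factor $p^{3.5}$ in the regret. We therefore ask: *can an additive model be learned online at the minimax rate, whatever the dependence between its features, at essentially the cost of gradient descent?*

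Dependence is the obstacle. Consider two leagues that rarely meet. One game between them is informative about every pair of players from opposite leagues, so an exact update changes all $p$ ratings. We must pass on this information while touching only a few numbers.

**Our contributions.** We store a small random sample of past forecasts and express each new input through that sample.

- **Fixed effects.** For two-factor regression and Bradley–Terry prediction, we obtain regret $\tilde O(p)$ with polylogarithmic amortized time and $\tilde O(p)$ memory (Theorem 4.2). For logistic loss, the bound is polynomial in the range of the logits.
- **Varying effects.** With total variation $V$, we obtain the minimax rate jointly in $p$, $T$ and $V$, with subpolynomial overhead in both regret and time (Theorem 4.3). The learner need not know $V$.
- **Any number of features.** For fixed $p$ and $V$, we obtain regret $\tilde O(T^{1/3})$ in total time $\tilde O(T)$ (Theorem 4.4). This includes online isotonic regression.

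The table compares guarantees for $p$ drifting ratings, with logarithmic factors omitted.

| Method | Regret | Time per round |
|---|---|---|
| Gradient descent (Elo) | $\sqrt{T(p+V)}$ | $1$ |
| Second-order methods, $V=0$ | $p$ | $p^2$ |
| Baby and Wang (2021) | $p^{3.5}(1+T^{1/3}V^{2/3})$ | at least $p^2$ |
| Theorem 4.2, $V=0$ | $p$ | $1$ |
| Theorem 4.3 | $(pT)^{o(1)}(p+T^{1/3}V^{2/3})$ | $(pT)^{o(1)}$ |

## 2 Setup and Notation

A comparator $f$ consists of $p$ shape functions $f_1,\dots,f_p$ on the ordered bins $\{0,\dots,m-1\}$. A *node* is a pair $a=(k,i)$, and we write $f(a)=f_k(i)$. In round $t$ the learner sees an input, forecasts $\hat z_t$, and then sees a label $y_t$. We consider two kinds of input.

- In the **pairwise model**, the input is two nodes $a_t,b_t$, and $f$ predicts $z_t^*=f(a_t)-f(b_t)$. Here $p\ge2$.
- In the **full model**, the input is one bin $i_{t,k}$ of every feature, and $f$ predicts $z_t^*=\sum_k f_k(i_{t,k})$.

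The pairwise model with $m=1$ covers fixed ratings and, after a sign change, two crossed factors. Using time as the bin gives drifting ratings. Real covariates whose values are known in advance can be replaced by their ranks.

The loss is either the square loss $\ell(z,y)=(z-y)^2/4$ with $|y|\le1$, or the logistic loss $\ell(z,y)=\log(1+e^z)-yz$ with $y\in\{0,1\}$. The regret is
$$\mathrm{Reg}(f)=\sum_{t=1}^T\big[\ell(\hat z_t,y_t)-\ell(z_t^*,y_t)\big].$$

**Assumption 2.1 (Bounded variation).** The comparator does not depend on the learner's coins. It satisfies $\sum_{k,i}|f_k(i+1)-f_k(i)|\le V$, and $|z_t^*|\le B$ in every round. We take $B=1$ for square loss and $1\le B\le T$ for logistic loss.

For a fixed data sequence, this allows the best such comparator in hindsight. Nothing is assumed about the design.

Let $T\ge16$, $N=pmT$ and $h=\max\{1,\lceil\log_2m\rceil\}$. The notation $\tilde O$ hides powers of $\log N$. Exact real arithmetic, elementary functions and random draws have unit cost. All arrays are dictionaries filled on demand.

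**The bin forest.** For $i\ge1$, let $2^s$ be the largest power of two dividing $i$, and make $(k,i-2^s)$ the parent of $(k,i)$. This gives $p$ trees of depth at most $h$. For an edge $e$ directed from $a$ to $b$, put $w_e^*=f(a)-f(b)$. For each of the at most $h$ values of $s$, the intervals $(i-2^s,i]$ are disjoint. Hence
$$\sum_{e\text{ in the forest}}|w_e^*|\le hV.\tag{1}$$

Our algorithms will *cut* forest edges. After $C$ cuts there are $p+C$ *pieces*, each with its own root.

## 3 Algorithms

Algorithm 1 stores some past inputs as additional edges, called *links*, and predicts by adding weights along a path. It finds paths through the following interface.

**Definition 3.1 (Routers).** Given nodes $a,b$, an $(L,M)$-router either fails or returns a simple path from $a$ to $b$. The path has at most $L$ edges, each an uncut forest edge or one of the router's links. Immediately after a failure, the user may insert a link from $a$ to $b$. The user may also cut forest edges. In any sequence of operations with $C$ cuts, at most $M(p+C)$ insertions can occur.

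For an edge on a path, let $c_e=\pm1$ record the direction in which it is traversed. Then $\sum_ec_ew_e^*=f(a)-f(b)$.

We also need a curvature $v$ and a forecasting rule $\pi$. For square loss, set $v(z)=1$ and $\pi(z,\rho)=z$. For logistic loss, with $\sigma(z)=1/(1+e^{-z})$, set
$$v(z)=\sigma(z)(1-\sigma(z)),\qquad \pi(z,\rho)=z+\rho\,(1-2\sigma(z)).$$

> **Algorithm 1: Path regression**
>
> **Input:** a rate $\eta>0$ and $(L,M)$-routers $\mathcal R_1,\dots,\mathcal R_J$ sharing one forest, where $J=\lceil\log_2T\rceil$.
>
> **Init:** $\eta_j=2^{1-j}/L$, $\gamma=1/(1+B)$, $\Lambda=2LMB(B+2J)$. Each forest edge has weight $w_e=0$ and rate $\eta_e=\eta$.
>
> **For** $t=1,\dots,T$:
>
> 1. Ask each router for a path from $a_t$ to $b_t$. Let $j$ be the largest index that succeeds and $P$ its path. If all fail, set $j=0$ and $P=\emptyset$.
> 2. Compute $z_t=\sum_{e\in P}c_ew_e$ and clip it to $\bar z_t\in[-B,B]$. Forecast $\pi(\bar z_t,2^{-j})$.
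> 3. Observe $y_t$. Set $g_t=\ell'(\bar z_t,y_t)$ and $\tilde g_t=g_t\mathbf 1\{g_t(z_t-\bar z_t)\ge0\}$.
> 4. For $e\in P$, update $w_e\leftarrow w_e-\eta_ec_e\tilde g_t$.
> 5. Set $q_t=1$ if $j=0$, $q_t=0$ if $j=J$, and $q_t=\gamma v(\bar z_t)\eta_{j+1}$ otherwise. With probability $q_t$, insert a link from $a_t$ to $b_t$ into $\mathcal R_{j+1}$, with weight $\bar z_t$ and rate $\eta_{j+1}$.
> 6. Cut each forest edge of $P$ with $w_e^2\ge2\eta\Lambda$.

**Comparison to Elo.** Elo keeps one number per player, whereas Algorithm 1 keeps one per edge. The weights need not sum to zero around cycles. Allowing this inconsistency is what keeps the updates local.

**More than two features.** An input of the full model is not an edge, so paths are unavailable. Algorithm 2 (Appendix B) instead uses the minimum-norm representation of the input by stored vectors. This representation is dense, so the algorithm updates its weights only at the ends of blocks. Within a block, a random rank-one correction compensates for the delay.

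## 4 Theory

**Warmup: fixed effects.** Suppose that $m=1$, so there are no forest edges. Gradient descent pays twice for a link: once for its initial error, and once each time it is used. The initial error is the error of our own forecast. The probability $q_t$ is chosen so that the curvature of the loss pays for it in expectation. The usage cost of a round is proportional to $q_t$, so the total usage cost is proportional to the expected number of links. The router bounds that number.

**Theory for Algorithm 1.** A forest edge is cut only after its weight has become large. By then it has contributed a negative term to the regret, which pays for the links that the cut makes necessary.

**Proposition 4.1 (From routing to regret).** *In the pairwise model, under Assumption 2.1 and for either loss, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}(f)\le\Lambda p+2+hV\Big(1+\sqrt{2\Lambda/\eta}\Big)+\frac{\eta LT}{2}.$$
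*The inputs and labels may depend on all of the learner's past coins. If $m=1$, the last two terms can be omitted.*

The routers of Section 5 turn this into the next two results.

**Theorem 4.2 (Fixed effects).** *In the setting of Proposition 4.1 with $m=1$, there is a learner with*
$$\mathbb E\,\mathrm{Reg}(f)=O\big(pB(B+\log T)\log^3p\big).$$
*It uses $\tilde O(1)$ amortized time per round and $\tilde O(p)$ memory.*

**Theorem 4.3 (Varying effects).** *In the setting of Proposition 4.1, there is a learner that does not know $V$ and satisfies*
$$\mathbb E\,\mathrm{Reg}(f)\le\Gamma\big(B^2p+T^{1/3}(BV)^{2/3}\big),\qquad\Gamma=\exp\Big(O\big(\sqrt{\log N\log\log N}\big)\Big).$$
*Its amortized time per round is at most $\Gamma$. If $\tilde O(T)$ time per round is allowed, the factor $\Gamma$ in the regret can be replaced by $O(\log^3N)$.*

For ratings, $V$ is the total movement of all players' skills. If outcomes follow a Bradley–Terry model with skills $f$, the expected regret equals the expected cumulative Kullback–Leibler error of the forecasts. The theorem bounds this error even when the schedule reacts to earlier results.

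**Theory for Algorithm 2.** In the full model, about $T^{1/3}$ links and $T^{1/3}$ blocks suffice. Each block needs a few sparse linear solves of cost about $T^{2/3}$.

**Theorem 4.4 (Any number of features).** *In the full model with square loss, for every fixed data sequence and every $f$ satisfying Assumption 2.1, Algorithm 2 has*
$$\mathbb E\,\mathrm{Reg}(f)=O\big(p(1+V)^2(p+T^{1/3})\log^3N\big).$$
*It does not use $V$, and its expected total time is $\tilde O(p^2T+p^5)$.*

**Optimality.** A standard block construction shows that Theorem 4.3 has the right dependence on $p$, $T$ and $V$, up to the factor $\Gamma$. It also shows that Theorem 4.4 has the right exponent of $T$.

**Proposition 4.5.** *Take square loss and $m\ge T$. For every learner in the pairwise model, some fixed sequence and some comparator satisfying Assumption 2.1 give expected regret $\Omega(\min\{T,\ p+T^{1/3}V^{2/3}\})$. In the full model, the same holds without the term $p$.*

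The proofs are in Appendices C–F.

## 5 Routing and Computation

**Routers.** A router need not find a short path whenever one exists. It only has to limit the number of insertions, and it may discard links. This freedom allows elementary constructions.

**Lemma 5.1.** *There are deterministic routers with the following guarantees.*

1. *For $m=1$: $L=O((\log p)^{\log_25})$, $M=O(\log\log(2p))$, amortized time $\tilde O(1)$ and memory $\tilde O(p)$.*
2. *For any $m$: $L$, $M$ and the amortized time are all $\exp(O(\sqrt{\log N\log\log N}))$.*
3. *For any $m$: $L=O(\log^2N)$, $M=2$, and time $\tilde O(T)$ per operation when at most $T$ links are inserted.*

**Solving on the skeleton.** Algorithm 2 never solves a system over all $pm$ nodes. Only the roots, the nodes of stored inputs and their ancestors interact. The value at any other node follows by walking down at most $h$ edges. Appendix E.4 gives the details.

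## 6 Conclusion

Dependence between features does not force a choice between fast updates and fast rates. The guarantees above hold on every design, and their running times depend only weakly on the number of bins.

Several questions remain. Our bounds hold in expectation, and Algorithm 1 forecasts outcomes without producing a consistent list of ratings. We do not know whether $\Gamma$ can be made polylogarithmic in regret and time simultaneously. Theorem 4.4 requires a fixed data sequence, and we have not optimized its dependence on $p$ and $V$. Finally, our results do not give near-optimal regret in almost constant time for three categorical factors with very many levels.

## A Additional Literature

**Online regression.** Rakhlin and Sridharan (2014) characterize minimax nonparametric regret, and Gaillard and Gerchinovitz (2015) give a chaining algorithm that is efficient for univariate Hölder classes. Sketched Newton methods (Luo et al., 2016) are fast, but their regret depends on the spectrum of the design. Jiang et al. (2023) maintain a multiplicative approximation to least squares in input-sparsity time plus a polynomial in the dimension. Foster et al. (2018) and Jézéquel et al. (2020) showed that improper forecasts avoid exponential constants in logistic regression.

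**Borrowed techniques.** Storing inputs by importance sampling follows Cohen et al. (2016) and Calandriello et al. (2017). Sketching leverage scores is due to Spielman and Srivastava (2011). Kapralov and Panigrahy (2012) relate spanners of random subgraphs to spectral approximation. The truncated gradient $\tilde g_t$ is from Cutkosky (2020), and the logistic curvature bound follows Bach (2010).

Our first router uses doubly exponential cluster sizes, as in Forster et al. (2023). The second uses a batching scheme that is standard in dynamic graph algorithms (e.g., Chen et al., 2022). The third is the greedy spanner of Althöfer et al. (1993), whose behavior under deletions was studied by Bhattacharya et al. (2022).

## B Algorithms

Identify $f$ with a vector in $\mathbb R^{pm}$. Let $x_t$ be the indicator of the $p$ revealed nodes, so that $z_t^*=x_t^\top f$.

Algorithm 2 maintains *atoms*. Each atom $e$ has a vector $x_e$, a rate $\eta_e$ and a scaled weight $\omega_e$. There are three kinds.

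- Each uncut forest edge from $a$ to $b$ has $x_e=\mathbf 1_a-\mathbf 1_b$ and rate $\eta=T^{-2/3}/(108ph)$.
- Each current root $a$ has $x_e=\mathbf 1_a$ and rate $\eta_0=1/(108p)$.
- Each link is a stored input.

Edges and roots, including roots created by cuts, start with weight zero. At all times their vectors form a basis.

Let $A$ have rows $x_e^\top/\sqrt{\eta_e}$. Put $H=A^\top A$ and $\phi(x)=AH^{-1}x$. Then $\phi(x)$ is the minimum-norm solution of $A^\top\phi=x$.

A *sketch* $\Pi$ is a scaled Gaussian matrix with $O(\log N)$ rows. By the chi-square tail bound, we can arrange that each fixed vector $u$ satisfies $\|u\|^2\le\|\Pi u\|^2\le2\|u\|^2$ with probability at least $1-N^{-c}$. Here $c$ is a large constant.

> **Algorithm 2: Blocked regression**
>
> **Init:** $\kappa=1$ and $D=\lceil T^{1/3}\rceil$. Double $\kappa$ immediately after every $D$-th *event*.
>
> At the start of each block, set $S=0$, and draw a fresh sketch $\Pi$ and a fresh standard Gaussian vector $\xi$.
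>
> **For** $t=1,\dots,T$:
>
> 1. Set $\phi_t=\phi(x_t)$ and $z_t=\langle\phi_t,\omega\rangle$. Clip $z_t$ to $\bar z_t\in[-1,1]$.
> 2. Forecast $\bar z_t+\delta_t$, clipped to $[-1,1]$, where $\delta_t=-3\langle\xi,\phi_t\rangle\langle\xi,S\rangle$.
> 3. Observe $y_t$. Set $g_t=(\bar z_t-y_t)/2$ and $S\leftarrow S+g_t\phi_t$.
> 4. Toss a coin with heads probability $q_t=\min\{1,27\|\Pi\phi_t\|^2\}$. If $\|\Pi S\|^2\ge\kappa$, raise an *alarm*, which counts as an event.
> 5. On heads, on an alarm, or if $t=T$, end the block as follows.
>    - Update $\omega\leftarrow\omega-S$.
>    - On heads with $q_t\ge T^{-2/3}$, add the link $x_t$ with rate $2q_t$ and scaled weight $\bar z_t/\sqrt{2q_t}$.
>    - While some uncut edge has $\omega_e^2\ge\kappa$, cut it. Each cut counts as an event.

## C Regret of Algorithm 1

### C.1 One round

**Lemma C.1.** *Let $z,z^*\in[-B,B]$, $\rho\in[0,1]$, $g=\ell'(z,y)$ and $v=v(z)$. Then $|g|\le1$, $|\pi(z,\rho)|\le B$, and*
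$$\ell(\pi(z,\rho),y)-\ell(z^*,y)\le g(z-z^*)-\frac{\gamma v}{2}(z-z^*)^2+\rho(2v-g^2).$$

*Proof.* For square loss, $\gamma v/2=1/4$. The first two terms on the right equal the left side, and the third is nonnegative.

For logistic loss, $g=\sigma(z)-y$. The rule $\pi$ moves $z$ toward zero by at most $|z|/2$, so $|\pi|\le B$. It multiplies the probability of each label $y$ by $e^{\rho(\sigma(z)-y)^2}/Z$, where $Z$ is a normalizing constant. Since $e^s\le1+2s$ on $[0,1]$, we have $Z\le1+2\rho v$. Therefore
$$\ell(\pi(z,\rho),y)\le\ell(z,y)+\rho(2v-g^2).$$

Next, $|\ell'''|\le\ell''$ gives $\ell''(s,y)\ge ve^{-|s-z|}$. With $r=|z-z^*|\le2B$,
$$\ell(z^*,y)-\ell(z,y)-g(z^*-z)\ge v(r-1+e^{-r})\ge\frac{vr^2}{2+r}\ge\frac{\gamma vr^2}{2}.$$
The middle step is $e^{-r}\ge(2-r)/(2+r)$, which follows from $\tanh(r/2)\le r/2$. ∎

### C.2 Proof of Proposition 4.1

Write $j_t$ and $P_t$ for the level and path of round $t$, and $v_t=v(\bar z_t)$. Let $C$ be the final number of cuts.

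We first note that $g_t(\bar z_t-z_t^*)\le\tilde g_t(z_t-z_t^*)$. This is immediate when $g_t(z_t-\bar z_t)\ge0$. Otherwise $\bar z_t=\pm B$ and $g_t$ has the opposite sign, so the left side is at most zero.

By Lemma C.1, a round with $j_t\ge1$ therefore has regret at most
$$\tilde g_t(z_t-z_t^*)-\frac{\gamma v_t}{2}(\bar z_t-z_t^*)^2+2^{-j_t}(2v_t-g_t^2).\tag{2}$$
A round with $j_t=0$ has regret at most $B$.

When $j_t\ge1$, we have $z_t-z_t^*=\sum_{e\in P_t}c_e(w_e-w_e^*)$. Expanding the square in each update and telescoping edge by edge gives
$$\sum_{t:j_t\ge1}\tilde g_t(z_t-z_t^*)=\sum_e\frac{(w_e^{\rm init}-w_e^*)^2-(w_e^{\rm fin}-w_e^*)^2}{2\eta_e}+\sum_t\sum_{e\in P_t}\frac{\eta_e\tilde g_t^2}{2}.\tag{3}$$
We now account for each term.

*Usage.* For a given round, the last sum in (3) is at most $2^{-j_t}g_t^2+\eta L/2$. The first part cancels against (2). The second totals at most $\eta LT/2$, and is absent if there are no forest edges.

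*Links above level one.* A link created in a round with $0<j_t<J$ contributes at most $(\bar z_t-z_t^*)^2/(2\eta_{j_t+1})$ to (3). This quantity is determined before the coin is tossed. Multiplied by $q_t$, it cancels the quadratic term of (2).

*Links at level one.* Each contributes at most $LB^2/2$ to (3). Together with the regret of the round that created it, it costs at most $2LB^2$.

*The term $2^{1-j_t}v_t$ in (2).* Rounds with $j_t=J$ contribute at most $2$ in total. For $0<j_t<J$, the term equals $2Lq_t/\gamma\le4LBq_t$. In expectation, this is a charge of at most $4LB$ per link above level one.

Each router receives at most $M(p+C)$ links. The charges to links thus total at most $\Lambda(p+\mathbb EC)$ in expectation.

*Forest edges.* These start at zero, so each contributes $w_e^{\rm fin}w_e^*/\eta-(w_e^{\rm fin})^2/(2\eta)$ to (3). The cutting rule ensures $|w_e^{\rm fin}|\le\sqrt{2\eta\Lambda}+\eta$. For a cut edge, it also ensures $(w_e^{\rm fin})^2/(2\eta)\ge\Lambda$. By (1), the total is at most
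$$hV\big(1+\sqrt{2\Lambda/\eta}\big)-\Lambda C.$$

Adding these bounds cancels $\Lambda\,\mathbb EC$ and proves the proposition. ∎

### C.3 Proofs of Theorems 4.2 and 4.3

Theorem 4.2 follows from the first router of Lemma 5.1, for which $LM=O(\log^3p)$.

For Theorem 4.3, use the second or third router. Both have $h\le L\le\Lambda$. For every power of two $V'\in[1/T,2BT]$, run a copy of Algorithm 1 with
$$\eta=\big(hV'\sqrt\Lambda/(LT)\big)^{2/3}.$$

Combine the copies by exponential weights. For an $\alpha$-exp-concave loss and $n$ experts, this adds at most $\alpha^{-1}\log n$ to the loss of any expert, on every sequence (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Here $\alpha=1/2$ for square loss, and $\alpha=1$ for logistic loss when probabilities are averaged. The added regret is $O(\log\log T)$.

If $V\le BT$, apply Proposition 4.1 to the copy with the smallest $V'\ge V$. This gives
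$$\mathbb E\,\mathrm{Reg}(f)=O\Big(\Lambda p+(\Lambda Lh^2T)^{1/3}V^{2/3}\Big).$$
The term $hV$ is absorbed because $hB\le\Lambda L$. When $V<1/T$, all terms are $O(\Lambda p)$.

If $V>BT$, the same bound follows from the trivial estimate $\mathrm{Reg}(f)\le2BT$.

Substituting $\Lambda=O(LMB^2\log T)$ gives both regret claims. In each round, each copy makes $O(JL)$ router operations and at most $L$ weight updates, which gives the running times. ∎

## D Proof of Lemma 5.1

It suffices to return walks, since erasing loops turns a walk into a simple path.

### D.1 The basic router

We first describe a router with no forest. Suppose that it is queried on $\nu\le n$ distinct vertices, where only $n\ge2$ is known. Put $d=\lceil\log_2\log_2(2n)\rceil$ and $s_i=2^{2^i}$.

Stage $i$ has a vertex set $U_i$ and a simple graph of *arcs* on it. Each arc represents a walk of links. The set $U_0$ contains all $\nu$ vertices.

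A vertex becomes *full* at stage $i$ when its degree there reaches $s_i$. At that moment it receives a permanent representative in $U_{i+1}$:

- If it or one of its neighbors has been marked at this stage by a vertex $c$, its representative is $c$.
- Otherwise it joins $U_{i+1}$, represents itself, and marks itself and its neighbors.

In both cases, at most two arcs join it to its representative.

A query starts at stage $0$. If the two current vertices coincide or share an arc, it succeeds. Otherwise, if both are full, it moves to their representatives at the next stage. Otherwise it fails. An insertion adds an arc between the two vertices at which the query failed. That arc consists of the new link and the two walks traversed by the query.

*Insertions.* The sets marked by different vertices are disjoint, so $|U_{i+1}|\le|U_i|/s_i$. Hence $|U_i|\le2\nu/s_i$. In particular $|U_d|\le1$, and failures occur only at stages $i<d$. Each new arc has an endpoint that is not yet full, so stage $i$ has at most $s_i|U_i|\le2\nu$ arcs. There are at most $2d\nu$ insertions in all.

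*Lengths.* Let $r_i$ be the largest total length of the two walks traversed on reaching stage $i$. An arc of that stage has length at most $r_i+1$. Thus $r_0=0$ and $r_{i+1}\le r_i+4(r_i+1)$, which gives $r_i+1\le5^i$. Every returned walk has at most $\lambda:=5^d$ links.

*Time.* The single scan of a vertex's neighbors is charged to its arcs. The remaining work is $\tilde O(\lambda)$ per operation, and each arc takes $O(\lambda)$ memory.

Taking $n=p$ proves part 1.

### D.2 Handling cuts

Let $K=\lceil\sqrt{\log N/\log\log N}\rceil$ and $\beta=\lceil N^{1/K}\rceil$. Keep basic routers $\mathcal B_0,\dots,\mathcal B_K$, each with $n=N$. Empty $\mathcal B_i$ whenever the number of cuts reaches a multiple of $\beta^{K-i}$. There are fewer than $N$ forest edges, so $\mathcal B_0$ is never emptied.

Call a walk *intact* if it contains no cut edge. Each link of a basic router will represent an actual walk that was intact when it was inserted.

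To route $a,b$, first walk from each to the root of its piece. Then, for $i=0,1,\dots$, submit the two current endpoints to $\mathcal B_i$.

- If $\mathcal B_i$ fails, report failure. If the user then inserts a link, join it to the two walks built so far and insert the resulting intact walk into $\mathcal B_i$.
- If $\mathcal B_i$ returns a walk that is intact after expansion, join it to the two walks and return the result.
- Otherwise, extend the walk from $a$ along the returned walk, stopping just before its first cut edge. Extend the walk from $b$ in the same way from the other end. Continue with $i+1$.

Any cut edge on a walk returned by $\mathcal B_i$ was cut after $\mathcal B_i$ was last emptied. Since $\mathcal B_K$ is emptied after every cut, the procedure stops by $i=K$.

*Lengths.* Put $\lambda_i=(2h+1)(\lambda+1)^i$. Suppose that the two walks have total length less than $\lambda_i$ whenever a query reaches $\mathcal B_i$, as they do for $i=0$. Then each link of $\mathcal B_i$ expands to at most $\lambda_i$ edges, and each answer to at most $\lambda\lambda_i$ edges. The supposition follows for $i+1$, and we may take $L=\lambda_{K+1}$. The amortized time per operation is $\tilde O(L)$.

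*Insertions.* The router $\mathcal B_0$ sees only roots, so it receives at most $2d(p+C)$ insertions.

For $i\ge1$, each lifetime of $\mathcal B_i$ lies inside one lifetime of $\mathcal B_{i-1}$. It sees only endpoints of edges cut during that enclosing lifetime, hence at most $2\min\{C,\beta^{K-i+1}\}$ vertices. There are at most $1+C/\beta^{K-i}$ lifetimes, so $\mathcal B_i$ receives at most $4d(1+\beta)C$ insertions.

We may therefore take $M=2d(1+2K(1+\beta))$. Both $\log L$ and $\log M$ are $O(\sqrt{\log N\log\log N})$, which proves part 2.

### D.3 The greedy router

Let $r=\lceil\log_2N\rceil$. Contract each piece, and use breadth-first search to find a path of at most $2r$ links. Fail if there is none. Crossing a piece takes at most $2h$ forest edges, so we may take $L=2r+2h(2r+1)$.

The links form a multigraph on the $p+C$ final pieces. It has no cycle of length at most $2r$, counting loops and parallel links as cycles. Indeed, pieces only split over time, so the query preceding the last link of such a cycle would have succeeded.

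If there were more than $2(p+C)$ links, repeatedly deleting vertices of degree at most two would leave a nonempty subgraph of minimum degree three. A ball of radius $r$ in it would contain more than $2^r\ge N$ vertices, which is impossible. Hence $M=2$. ∎

## E Proof of Theorem 4.4

### E.1 Preliminaries

Fix the state at the start of a block. Because the data are fixed, the vectors $\phi_t$ and $S$ that would arise if the block never ended do not depend on its sketch. By a union bound, all sketched norms in the run are accurate except with probability $2T^2N^{-c}$.

We analyze the version of the algorithm that replaces an inaccurate sketched norm by the exact norm. Both versions lose at most $1$ per round and always run in time polynomial in $N$. For large $c$, their expected regrets and times differ by $O(1)$.

Put $\tau_t=\|\phi_t\|^2=x_t^\top H^{-1}x_t$. Each $x_t$ is a signed sum of $p$ root atoms and at most $ph$ edge atoms. By minimality of $\phi_t$,
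$$\tau_t\le p\eta_0+ph\eta\le\tfrac1{54},\qquad\text{and so}\qquad27\tau_t\le q_t\le54\tau_t.\tag{4}$$

We always have $\|S\|\le T$, and $|\omega_e|\le T$ on forest edges. Events therefore occur only while $\kappa\le2T^2$. The number of events, and hence the number $C$ of cuts, is $O(D\log T)$.

### E.2 The number of links

**Lemma E.1.** *The number $R$ of links is $O((p+C)\log T)$. Consequently $\mathbb E\sum_tq_t=O((p+D)\log^2T)$.*

*Proof.* Write $H=H_0+X^\top X$, where $X$ holds the scaled link rows. Let $G=XH_0^{-1}X^\top$ and
$$\Psi=\log\det(I+G)=\log\det H-\log\det H_0.$$
There are at most $T$ links. Each has rate at least $2T^{-2/3}$ and satisfies $x_e^\top H_0^{-1}x_e\le1/54$. Hence $\|G\|\le T^2$.

By the matrix determinant lemma and (4), an insertion increases $\Psi$ by $\log(1+\tau_t/(2q_t))\ge1/109$. A cut changes $H_0$, and thus $G$, by a matrix of rank at most two. By eigenvalue interlacing, it decreases $\Psi$ by at most $2\log(1+T^2)$.

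At the end, expand the links in the basis of edges and roots. This writes $G=G_1+G_2$ with both terms positive semidefinite. The edge part $G_1$ has trace at most $R\,ph\eta/(2T^{-2/3})=R/216$. The root part $G_2$ has rank at most $p+C$. Interlacing again gives
$$\frac R{109}-2C\log(1+T^2)\le\Psi\le\frac R{216}+(p+C)\log(1+T^2).$$
This bounds $R$. Finally, $\mathbb E\sum_tq_t\le\mathbb ER+T\cdot T^{-2/3}$. ∎

### E.3 Regret

Shift the shape functions by constants summing to zero, so that $f_k(i_{1,k})=z_1^*/p$ for all $k$. This changes no prediction, and it gives $|f(a)|\le1+V$ at every node. Put $\omega^*=Af$, so that $\langle\phi_t,\omega^*\rangle=z_t^*$.

Since $|y_t|\le1$, clipping cannot increase the loss, and $g_t(z_t-\bar z_t)\ge0$. The regret of round $t$ is therefore at most
$$g_t(z_t-z_t^*)-\tfrac14(\bar z_t-z_t^*)^2+g_t\delta_t+\tfrac14\delta_t^2.\tag{5}$$
Let $S_t^-$ and $S_t$ be the values of $S$ before and after step 3. Let $Q$ be the sum, over blocks, of the final value of $\|S\|^2$.

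*The delayed updates.* Within a block, the first terms of (5) sum to $\langle S,\omega-\omega^*\rangle$. Telescoping over blocks gives
$$\sum_tg_t(z_t-z_t^*)=\frac12\sum_e\Big[(\omega_e^{\rm init}-\omega_e^*)^2-(\omega_e^{\rm fin}-\omega_e^*)^2\Big]+\frac Q2.\tag{6}$$
A link created in round $t$ contributes at most $(\bar z_t-z_t^*)^2/(4q_t)$. In expectation, the second term of (5) cancels this. Each root contributes at most $(1+V)^2/(2\eta_0)=54p(1+V)^2$.

*The correction.* The vectors $\xi$ affect only the forecasts. Conditionally on all other randomness, Gaussian moments give
$$\mathbb E_\xi\delta_t=-3\langle\phi_t,S_t^-\rangle,\qquad\mathbb E_\xi\delta_t^2\le27\tau_t\|S_t^-\|^2.$$
Since $2g_t\langle\phi_t,S_t^-\rangle=\|S_t\|^2-\|S_t^-\|^2-g_t^2\tau_t$, we obtain
$$\sum_tg_t\,\mathbb E_\xi\delta_t\le-\frac32Q+\frac32\sum_t\tau_t.$$

Next, $\|S_t^-\|^2\le2\|S_t\|^2+2\tau_t$ and (4) give
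$$\tfrac14\mathbb E_\xi\delta_t^2\le\tfrac12q_t\|S_t\|^2+\tfrac14\tau_t.$$
The coin is tossed after $S_t$ is determined, and heads ends the block. Hence $\mathbb E\sum_tq_t\|S_t\|^2\le\mathbb EQ$.

Combining these bounds with (5) and (6),
$$\mathbb E\,\mathrm{Reg}(f)\le\mathbb E\Big[54p(1+V)^2(p+C)+2\sum_t\tau_t+W\Big],\tag{7}$$
where
$$W=\sum_{e\text{ in the forest}}\Big(\omega_e^{\rm fin}\omega_e^*-\tfrac12(\omega_e^{\rm fin})^2\Big)-\frac Q2.$$

*The forest.* At the start of a block, every uncut edge has $|\omega_e|<\sqrt\kappa$. No alarm occurs before the last round of the block, so it ends with $\|S\|\le\sqrt\kappa+1$. If $\bar\kappa$ is the final value of $\kappa$, then $|\omega_e^{\rm fin}|\le3\sqrt{\bar\kappa}$ on every forest edge.

A cut at threshold $\kappa$ contributes at least $\kappa/2$ to the subtracted terms of $W$. An alarm has $\|S\|^2\ge\kappa/2$, so it contributes at least $\kappa/4$. If $\bar\kappa>1$, then $D$ events occurred at threshold $\bar\kappa/2$. By (1),
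$$W\le\frac{3hV\sqrt{\bar\kappa}}{\sqrt\eta}-\frac{D(\bar\kappa-1)}8\le\frac D8+\frac{18h^2V^2}{\eta D}=O\big((1+ph^3V^2)T^{1/3}\big).$$

Substituting this, (4) and Lemma E.1 into (7) proves the regret bound.

### E.4 Running time

The *skeleton* consists of the roots, the nodes of all links, and the ancestors of those nodes within their pieces. By Lemma E.1, its size is at most $s=\tilde O(p(p+D))$. The rows of $A$ supported on it have $O(s)$ nonzero entries in total.

Within a block, the algorithm needs only the inner products $\langle\phi_t,u\rangle$, where $u$ is $\omega$, $\xi$ or a row of $\Pi$. The quantities $\langle\xi,S\rangle$ and $\Pi S$ are weighted running sums of these. We have $\langle\phi_t,u\rangle=x_t^\top F_u$, where $F_u=H^{-1}A^\top u$ minimizes $\|AF-u\|^2$.

Nodes off the skeleton occur only in edge rows. Each has its own uncut parent edge, so those rows can all be fitted exactly, whatever the values on the skeleton. Thus $F_u$ on the skeleton solves a positive definite system of size at most $s$, with $O(s)$ time per matrix-vector product. In exact arithmetic, conjugate gradients solves it in at most $s$ iterations.

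Any other value of $F_u$ follows by descending at most $h$ edges. Gaussian entries on those edges are drawn when first needed. Each round then takes $\tilde O(p)$ time.

At the end of a block we need $S=\phi(\sum_tg_tx_t)$. The equation $A^\top S=\sum_tg_tx_t$ determines its coordinates off the skeleton, by passing each input up its tree. One more solve gives the remaining coordinates. Only edges whose weights changed need to be tested for cutting.

A block therefore costs $\tilde O(s^2)$, plus $\tilde O(p)$ per round. Every block but the last ends on heads or on an alarm, so the expected number of blocks is $\tilde O(p+D)$. The expected total time is
$$\tilde O\big(pT+p^2(p+D)^3\big)=\tilde O(p^2T+p^5).\qquad∎$$

## F Proof of Proposition 4.5

Draw independent uniform labels in $\{-1,1\}$. Every learner has expected loss at least $T/4$.

Split the rounds into $n\le T$ consecutive blocks, each of length at least $\lfloor T/n\rfloor$. On a block of length $s$ with label sum $\Sigma$, let the comparator predict $\operatorname{sign}(\Sigma)/\sqrt{2s}$. Khintchine's inequality gives $\mathbb E|\Sigma|\ge\sqrt{s/2}$, so the comparator's expected loss on the block is at most $s/4-1/8$. Some fixed label sequence therefore gives expected regret at least $n/8$.

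To realize this comparator, reveal bin $t-1$ of the first feature in round $t$, and set the other shape functions to zero. In the pairwise model, compare against the second feature. The total variation is at most $2(n-1)\sqrt{n/T}$, which permits $n=\Omega(\min\{T,T^{1/3}V^{2/3}\})$.

In the pairwise model, we can instead let block $k$ compare player $k$ with player $p$, whose rating is zero. This needs no variation and permits $n=\min\{T,p-1\}$. Taking the larger of the two values of $n$ proves the claim. ∎
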